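# On the Robustness of Rank 2 Tournaments: Exact Ranking under Random and Adversarial Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimum feedback arc set problem on tournaments (MFAST) that arise from a rank 2 preference model but contain errors. Veerathu and Rajkumar solved the error-free case in polynomial time. We show that it remains exactly solvable in polynomial time, with high probability, when every edge is reversed independently with any fixed probability $p<1/2$. An adversary may then also rewrite all edges at $h$ nodes and reverse $h$ further edges at every other node. Our algorithm, `RobustRank2Rank`, returns a minimum feedback arc set of the corrupted tournament in time $2^{O(h)}n^{O(1)}$ without knowing the underlying model. For $p=0$ the guarantee holds in the worst case, and $p=h=0$ gives the earlier theorem. The proof rests on a structural description of all optimal rankings of such tournaments.

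## 1 Introduction

A tournament records one winner for each pair of $n$ items. The MFAST problem asks for a ranking that contradicts as few of these outcomes as possible, and it is NP-hard [1; 3]. Veerathu and Rajkumar [17] considered the class $\mathcal T_2^n$ of sign patterns of rank 2 skew-symmetric matrices. This class contains the acyclic tournaments as well as highly cyclic ones. Their main theorem solves MFAST on $\mathcal T_2^n$ in polynomial time: the items lie on a circle, and some sweep of the circle is optimal.

A single wrong comparison can take a tournament out of $\mathcal T_2^n$, and the guarantee is then lost. For an acyclic ground truth, errors can be handled because every optimal ranking stays near the true one [2]. In rank 2, optimal rankings need not be near any sweep.

For example, take acyclic groups $A,B,C$ of size $k$, where $A$ beats $B$, $B$ beats $C$ and $C$ beats $A$. Split $A$ into its top half $A_1$ and bottom half $A_2$. The ranking $A_1BCA_2$ has $k^2$ upsets. This is optimal because there are $k^2$ edge-disjoint 3-cycles. Yet its prefix $A_1\cup B$ differs in $\Omega(n)$ nodes from every prefix of every sweep.

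**Our Contributions.** Our main contribution extends the theorem of [17] to tournaments with both random and adversarial errors (Theorem 2). The running time stays polynomial when, for instance, 49% of the edges are reversed at random and $O(\log n)$ items then behave arbitrarily.

Second, we obtain worst-case algorithms. MFAST takes time $2^{O(k)}n^{O(1)}$ on tournaments that are $k$ node deletions away from rank 2. It takes time $2^{O(\sqrt k)}n^{O(1)}$ on those that are $k$ edge reversals away (Corollary 1). In both cases the optimum itself may be $\Omega(n^2)$.

Third, we describe the optimal rankings. Each consists of a bounded number of almost sorted pieces, and few nodes can cheaply cross any given position (Section 5).

## 2 Related Work

The closest result is Theorem 8 of [17]. Rajkumar, Veerathu and Mir [15] identified $\mathcal T_2^n$ with the locally transitive tournaments and gave a quadratic-time algorithm. Both results need the input to belong to the class. A recent preprint of Liu, Chen and Yan [14] concerns exact aggregation of cyclic rank two preferences. We have not compared its statements with ours in detail, and we use none of them. Exact algorithms for other structured classes appear in [13; 16].

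Perturbations of *acyclic* tournaments are well studied. Braverman and Mossel [2] solve MFAST in polynomial time under random reversals. Feige [6] and Karpinski and Schudy [11] handle $k$ adversarial reversals in time $2^{O(\sqrt k)}n^{O(1)}$. The problem is also fixed-parameter tractable in the number of reversals per node, called degreewidth [5; 12]. Theorem 2 carries all three kinds of tractability over to rank 2 simultaneously. It does not improve their polynomial factors, and it assumes a common value of $p$ for all edges.

We borrow several ideas:

- Dynamic programming over a small family of candidate sets is from [2; 6; 7; 11].
- Sorting in shrinking windows is standard in noisy sorting; see [9].
- Fixing the clear-cut variables of a dense problem and recursing on the others is from [10].
- Our enumeration step is a spectral form of the matrix approximation in [8].
- Leave-one-out arguments are used for ranking in [4].

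## 3 Preliminaries

For a tournament $T$ on $V=[n]$, put $T(u,v)=1=-T(v,u)$ if $u$ beats $v$, and $T(v,v)=0$. For any skew-symmetric matrix $M$, sets $A,B$ and sequence $\tau$ of distinct nodes, write
$$M(A,B)=\sum_{u\in A,\,v\in B}M(u,v),\qquad M(\tau)=\sum_{u\text{ before }v\text{ in }\tau}M(u,v).$$
A ranking $\sigma$ is *optimal* if it has the fewest backward edges, or equivalently if it maximizes $T(\sigma)$. Every interval of an optimal ranking is optimal for its own nodes.

Let $\sigma(v)$ be the position of $v$, and let $S_t$ be the set of the first $t$ nodes. *Gap* $t\in\{0,\dots,n\}$ is the place just after $S_t$. The interval $S_t\setminus S_s$ is written $(s,t]$.

Two sets are *within $a$* if their symmetric difference has size at most $a$. Two orders of a set are *$a$-close* if their prefixes of equal size are within $a$. A set $S$ within $a$ of some prefix is within $2a$ of the prefix of size $|S|$. In particular, $a$-close orders are $2a$-close on every subset.

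Let $R\in\mathcal T_2^n$. Its nodes are pairwise non-parallel vectors in the plane, and its edges are given by signs of determinants. Number the $2n$ directions of these vectors and their negatives in circular order. Let $\theta_v\in\mathbb Z_{2n}$ be the number given to $v$. Then $v\mapsto\theta_v\bmod n$ is a bijection onto $\mathbb Z_n$, and
$$R(u,v)=1\iff \theta_v-\theta_u\in\{1,\dots,n-1\}\pmod{2n}.$$

Let $d$ be the cyclic distance on $\mathbb Z_{2n}$. An *arc* is the set of nodes in a cyclic interval of residues. It is a *half circle* if the interval has $n$ residues. The tournament $R$ is acyclic on a half circle, and every in- or out-neighbourhood lies in one.

We write $\prec$ for the order of $V$ by $\theta_v\in\{0,\dots,2n-1\}$. The two *halves* are $\{v:\theta_v<n\}$ and $\{v:\theta_v\ge n\}$. On each half, $R$ agrees with $\prec$. A *sweep* of $U\subseteq V$ is a cyclic shift of $\prec$ restricted to $U$.

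**Lemma 1** (Veerathu and Rajkumar [17]). *Every $U\subseteq V$ has a sweep that is optimal for $R$ restricted to $U$.*

All proofs, including a short one of Lemma 1, are in the Appendix.

## 4 Perturbed Rank 2 Tournaments

The *h-index* of an edge set is the least $h$ such that at most $h$ nodes meet more than $h$ of its edges.

**Definition 1.** *Fix $p\in[0,1/2)$ and $R\in\mathcal T_2^n$. Obtain $T^\circ$ by reversing each edge of $R$ independently with probability $p$. A $(p,h)$-perturbation of $R$ is any tournament $T$ obtained from $T^\circ$ by reversing an edge set of h-index at most $h$. This set may depend on $T^\circ$.*

Let $h(T)$ be the least $h$ for which $T$ is a $(0,h)$-perturbation of some member of $\mathcal T_2^n$.

**Theorem 2 (Main Theorem).** *Fix $p\in[0,1/2)$. Given $T$ and $h$, the deterministic algorithm `RobustRank2Rank` runs in time $2^{O(h)}n^{O(1)}$. For every $R\in\mathcal T_2^n$, with probability at least $1-1/n$ over $T^\circ$, it returns an optimal ranking of every $(p,h)$-perturbation $T$ of $R$.*

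*For $p=0$ it never fails, and $h$ need not be supplied: MFAST can be solved on every tournament $T$ in time $2^{O(h(T))}n^{O(1)}$.*

**Corollary 1.** *MFAST can be solved in time $2^{O(k)}n^{O(1)}$ on every tournament that can be made rank 2 by deleting $k$ nodes, by reversing at most $k$ edges at each node, or by reversing $k^2$ edges in total.*

**Remark.** Every tournament has $h(T)\le n$. Replacing $2^{O(h)}$ by $2^{o(h)}$ would therefore solve MFAST on all tournaments in time $2^{o(n)}$.

**Conventions.** Put $\gamma=1-2p$ and $N=T-\gamma R$. Let $Z$ be the set of at most $h$ nodes that meet more than $h$ adversarial reversals. The other nodes are *good*.

We choose a small constant $\varepsilon>0$ and then a large integer $C_0$, both depending only on $p$. Set $K=\lceil C_0(h+\log n)\rceil$ if $p>0$, and $K=C_0(h+1)$ if $p=0$. In the estimates below, constants hidden in $O(\cdot)$ depend on $\gamma$ but not on $\varepsilon$ or $C_0$, until we finally substitute the value of $K$.

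We may assume that $n/K$ exceeds a large constant. Otherwise dynamic programming over all $2^n$ subsets is fast enough.

**Lemma 3.** *With probability at least $1-1/(2n)$, and always if $p=0$, every $(p,h)$-perturbation satisfies the following.*

- (A1) *$|N(\tau)|\le\varepsilon m^2+Km$ for every sequence $\tau$ of $m$ distinct nodes.*
- (A2) *$|N(J,v)|\le\varepsilon|J|+K$ for every good $v$ and every arc $J$.*
- (A3) *$\big|\sum_wT(u,w)T(v,w)-\gamma^2(n-2d(\theta_u,\theta_v))\big|\le\varepsilon n+K$ for all good $u\ne v$.*

From now on we assume (A1)–(A3).

## 5 Structure of Optimal Rankings

The intervals of an optimal ranking depend on the noise and need not resemble arcs, so (A2) does not apply to them. We first isolate the property we need.

**Definition 2.** *Let $\mu\ge K$. A ranking is $\mu$-tame if for every gap $t$ there is a set $Z_t$ of at most $\mu$ nodes such that*
$$|N(J,v)|\le\gamma|J|/100+\mu$$
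*for all $v\notin Z_t$ and all intervals $J$ with an end at $t$.*

**Theorem 4 (Sorted Pieces).** *There is a constant $q$ such that every $\mu$-tame optimal ranking $\sigma$ can be cut into $q$ possibly empty intervals, called pieces, with the following properties.*

*(a) Apart from $O(\mu)$ nodes, each piece lies in one half.*

*(b) On every subinterval of a piece, $\sigma$ and $\prec$ are $O(\mu)$-close.*

Moving a single node $v$ to gap $s$ increases the number of backward edges by the *regret*
$$r(v,s)=T(S_{\sigma(v)},v)-T(S_s,v)\ge0.$$
The regret is 1-Lipschitz in $s$. Call $v$ *$\lambda$-undecided at $t$* if it has regret at most $\lambda$ at some gap $s\le t$ and at some gap $s'\ge t$.

**Theorem 5 (Few Undecided Nodes).** *Let $\sigma$ be optimal and $\mu$-tame, and let $\lambda\ge\mu$. At every gap, only $O(\lambda)$ nodes are $\lambda$-undecided.*

The reason is that moving $m$ such nodes together costs at most $\lambda m$ in individual regrets, but saves $\Omega(m^2)$ on the pairs among them.

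## 6 An Exact Algorithm

### 6.1 Recovering the Circle

**Theorem 6.** *A polynomial-time procedure `Denoise`$(T,K)$ lists maps $\hat\theta:V\to\mathbb Z_{2n}$, one of which satisfies $d(\hat\theta_v,\theta_v)=O(K)$ for every good $v$. Sorting by this map gives an order that is $O(K)$-close to $\prec$.*

### 6.2 Recovering the Pieces

Fix an order $\prec'$ of $V$ and a matrix $T'$ with entries in $\{0,\pm1\}$. For a labelling $\ell:V\to[q]$, let $\pi_\ell$ sort $V$ first by label and then by $\prec'$. The value of label $j$ for node $v$ is
$$\varphi_j(v;\ell)=\max_{Q\text{ a prefix of }\prec'}T'\big(\{u:\ell_u<j\}\cup\{u\in Q:\ell_u=j\},\,v\big).$$
Let $Y_\lambda(\ell)$ be the set of nodes $v$ such that $\varphi_j(v;\ell)\ge\varphi_{\ell_v}(v;\ell)-\lambda$ for some $j\ne\ell_v$. Call $\ell$ *$(C,\mu)$-sharp* if $|Y_\lambda(\ell)|\le C\lambda$ for every $\lambda\ge\mu$.

**Theorem 7.** *Fix constants $q$ and $C\ge1$. For $\mu\ge1$, a deterministic polynomial-time procedure `Zoom`$(T',\prec',\mu)$ lists labellings such that every $(C,\mu)$-sharp labelling differs from a listed one on $O(\mu)$ nodes. The constants depend only on $q$ and $C$.*

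**Lemma 8.** *Let $\sigma$ be optimal and $\mu$-tame, and let $\ell^*$ label each node by its piece. Suppose that $\prec'$ is $O(K)$-close to $\prec$. Suppose also that all but $O(K)$ columns of $T'$ differ from those of $T$ in $O(K)$ entries. Then $\ell^*$ is $(C,\mu)$-sharp for a constant $C$. Moreover, $\pi_\ell$ is $O(\mu)$-close to $\sigma$ whenever $\ell$ and $\ell^*$ differ on $O(\mu)$ nodes.*

`Zoom` also serves in the analysis. It approximates $\sigma$ even when the edges at one node are hidden from it. This removes the dependence between $\sigma$ and the noise at that node, and gives the following result.

**Theorem 9 (Tameness).** *With probability at least $1-1/n$, and always if $p=0$, every $(p,h)$-perturbation satisfies (A1)–(A3) and all its optimal rankings are $O(K)$-tame.*

### 6.3 Recovering the Ranking

The constants $c_1,c_2,c_3$ below are sufficiently large integers, chosen in this order.

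**Algorithm 1** `RobustRank2Rank`

**Input:** a tournament $T$ and an integer $h$.

1. Set $\mu=c_1K$ and $b=c_2K$. Let $\mathcal F$ contain the prefixes of an arbitrary ranking.
2. For each order $\prec'$ from `Denoise`$(T,K)$, each $\ell$ from `Zoom`$(T,\prec',\mu)$, and each gap $t$:
   - Let $P_0,\dots,P_n$ be the prefixes of $\pi_\ell$. Compute $\Delta(v)=\max_{s\le t}T(P_s,v)-\max_{s\ge t}T(P_s,v)$ for all $v$.
   - Put $A=\{v:\Delta(v)>2b\}$ and $U=\{v:|\Delta(v)|\le2b\}$.
   - If $|U|\le c_3K$, add $A\cup U'$ to $\mathcal F$ for every $U'\subseteq U$.
3. Whenever $v\notin S$ and both $S$ and $S\cup\{v\}$ are in $\mathcal F$, draw an edge from $S$ to $S\cup\{v\}$. Its length is the number of nodes of $S$ that $v$ beats.

**Output:** the ranking given by a shortest path from $\emptyset$ to $V$.

## 7 Conclusion

Exact ranking on rank 2 tournaments tolerates any fixed level of random noise below $1/2$, together with adversarial errors of logarithmic h-index. The exponent of our running time is large, and we make no claim of practical efficiency. We leave open the case of edge-dependent error probabilities, and the extension to the Block-Rank 2 class of [17].

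## A Appendix

"By symmetry" refers to reversing all edges, the ranking and the circle.

For $v\notin U$, a sweep of $U$ is a cyclic shift of the following list: the out-neighbours of $v$ in $R$, then its in-neighbours, each in acyclic order. So every sweep has one of two forms.

- **Form 1:** $MPM'$, where $v$ beats $P$ and loses to $M$ and $M'$.
- **Form 2:** $PMQ$ with $P\neq\emptyset$, where $v$ beats $P$ and $Q$, $v$ loses to $M$, and $Q$ beats $P$.

### Proof of Lemma 1

We use induction on $|U|$. Let $v$ be first in an optimal ranking, and replace the rest of that ranking by an optimal sweep.

In Form 1, the sweep $MvPM'$ is at least as good. In Form 2 with $|M|\ge|P|$, the sweep $PMvQ$ is at least as good. In Form 2 with $|M|<|P|$, we have $R(Q,P\cup M)\ge|Q|(|P|-|M|)\ge0$, so the sweep $vQPM$ is at least as good. ∎

### Proof of Lemma 3

For $w\ne u,v$, we have $R(u,w)\ne R(v,w)$ exactly when $\theta_w$ or $\theta_w+n$ lies strictly inside the shorter interval between $\theta_u$ and $\theta_v$. There are $d(\theta_u,\theta_v)-1$ such nodes. Hence $\sum_wR(u,w)R(v,w)=n-2d(\theta_u,\theta_v)$.

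We first prove the bounds for $T^\circ$, with $K/2$ in place of $K$. They are immediate for $p=0$. For $p>0$ we use Hoeffding's inequality: a sum of $k$ independent $\pm1$ variables deviates from its mean by more than $x$ with probability at most $2e^{-x^2/2k}$.

Each of the at most $n^m$ sequences of length $m$ thus violates (A1) with probability at most $2e^{-2\varepsilon Km}$. Each of the polynomially many instances of (A2) and (A3) fails with probability at most $2e^{-\varepsilon K}$. A union bound applies for large $C_0$.

The adversary changes the three sums by at most $3hm$, $2h$ and $4h$ respectively. The other half of $K$ absorbs these changes. ∎

### Two Auxiliary Lemmas

**Lemma 10.** *Let $I$ be an interval of a $\mu$-tame optimal ranking $\sigma$. Let $k\geq\mu$, and let $\pi$ be an order of $I$ that agrees with $R$ outside a set $E$ of at most $k$ nodes. Then $\sigma|_I$ and $\pi$ are $O(k)$-close.*

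*Proof.* Fix a gap $t$ in $I$. Let $P$ be the prefix of $\pi$ of size $|S_t\cap I|$. Put $A=(S_t\cap I)\setminus P$, $B=P\setminus S_t$ and $e=|A|=|B|$. We may assume $e\ge2k$.

Take $v\in A\setminus(E\cup Z_t)$ and let $J=(\sigma(v),t]$. Every node of $J\setminus(A\cup E)$ beats $v$ in $R$. Optimality and tameness give
$$0\le T(v,J)\le\gamma\big(-|J|+2e+2k\big)+\gamma|J|/100+\mu .$$
So $|J|\le3e+O(k)$, and the same argument applies to $B$. Hence an interval $W\subseteq I$ of length $w\le6e+O(k)$ contains at least $e-2k$ nodes from each of $A\setminus E$ and $B\setminus E$.

Sorting $W$ by $\pi$ increases its $R$-value by at least $2(e-2k)^2-2kw$. It cannot increase its $T$-value. By (A1), with $\varepsilon\le\gamma/100$,
$$(e-2k)^2\le w^2/100+O(kw)\le0.36e^2+O(ek+k^2).$$
Thus $e=O(k)$. ∎

**Lemma 11.** *Let $u_1,\dots,u_L$ be a sweep in which $u_1$ beats at least half of the other nodes in $R$. Consider the nodes $v$ outside the sweep that satisfy $R(v,J)\ge-L/8$ for every prefix $J$. They all lie in one half circle.*

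*Proof.* It suffices to show that each such $v$ beats $u_j$, where $j=\lfloor L/8\rfloor+1$.

In Form 1 we have $|M|\le L/8$ and $|P|\ge7L/16$, so $u_j\in P$. In Form 2, suppose that $u_j\notin P$. Then $|P|\le L/8$ and $|M|\le|P|+L/8\le L/4$. Also $|Q|\le L/2$, because $Q$ beats $u_1$. These sizes sum to less than $L$, a contradiction. ∎

### Proof of Theorem 4

The statement is trivial if $n=O(\mu)$, so assume that $n/\mu$ is large. Put $L=\lfloor n/3\rfloor$ and $L'=\lfloor L/16\rfloor$.

**Step 1.** *Every interval $D$ with $|D|\le L'$ lies in a half circle, apart from $O(\varepsilon n+K)$ nodes.*

By symmetry, assume that $D$ is followed by an interval $U$ of $L$ nodes. The order $\sigma|_{D\cup U}$ is optimal for $T$. By (A1), its $R$-value is within $O(\varepsilon n^2+Kn)$ of the maximum. This remains true when we replace $\sigma|_U$ by an $R$-optimal sweep $\pi$ from Lemma 1.

Let $D'$ consist of the $v\in D$ with $R(v,J)<-L/8$ for some prefix $J$ of $\pi$. Move each of them just behind such a prefix. The $R$-value grows by at least
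$$2|D'|(L/8-|D|)\ge|D'|L/8.$$
Hence $|D'|=O(\varepsilon n+K)$. By optimality, the first node of $\pi$ beats at least half of the others. So Lemma 11 applies to $D\setminus D'$.

**Step 2.** *Every interval $D$ with $|D|\le\gamma L'/100$ lies in a half circle, apart from $\mu$ nodes.*

By symmetry, assume that $D$ ends at a gap $t$ that is followed by an interval $U$ of $L'$ nodes. By Step 1, removing $O(\varepsilon n+K)$ nodes from $U$ leaves a subset of a half circle. Its acyclic order $\pi$ is a sweep whose first node beats all the others. By Lemma 10, every prefix of $\pi$ is within $O(\varepsilon n+\mu)$ of a prefix of $\sigma|_U$.

Let $v\in D\setminus Z_t$, and let $J$ be a prefix of $\sigma|_U$. Optimality gives $T(v,J)\ge-|D|$. Tameness then gives $R(v,J)\ge-L'/50-\mu/\gamma$. So every prefix $J'$ of $\pi$ satisfies
$$R(v,J')\ge-L'/50-O(\varepsilon n+\mu)\ge-|\pi|/8,$$
because $\varepsilon$ and $\mu/n$ are small. Lemma 11 proves Step 2.

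**Step 3.** Cut $\sigma$ into $O(1)$ intervals to which Step 2 applies. A half circle consists of at most two consecutive arcs, each inside one half. By Lemma 10, one more cut in each interval separates these two arcs, up to $O(\mu)$ nodes. This proves (a). Applying Lemma 10 with the order $\prec$ proves (b). ∎

### Proof of Theorem 5

Fix a gap $t$, and split the piece containing it at $t$. By symmetry, it suffices to fix a piece $I\subseteq S_t$ and count the nodes $v\in I$ that have a *target* gap $s_v\ge t$ with $r(v,s_v)\le\lambda$. Fix one target for each such node.

**Moving many nodes.** Let $M$ be any set of $m$ of these nodes. Let $\tau$ order $M$ by target, with ties broken by $\sigma$. Move all of $M$ to their targets, in the order $\tau$.

The sum $\sum_{v\in M}r(v,s_v)$ accounts exactly for the pairs with one node in $M$. For $u,v\in M$ with $u$ before $v$ in $\sigma$, it counts $T(u,v)$ once. The true change includes this term only if $\tau$ reverses the pair. The terms for pairs that are not reversed sum to $(T(\sigma|_M)+T(\tau))/2$. Since $\sigma$ is optimal,
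$$\lambda m\ge\tfrac12\big(T(\sigma|_M)+T(\tau)\big).\tag{1}$$

Call an order of $M$ *nearly sorted* if, after deleting $O(\lambda)$ nodes, it splits into consecutive blocks of size at most $m/8$ such that each block beats all later blocks in $R$. Such an order has at most $m^2/16+O(\lambda m)$ backward edges in $R$. Its $R$-value is therefore at least $3m^2/8-O(\lambda m)$. By (1) and (A1),
$$\text{if }\sigma|_M\text{ and }\tau\text{ are nearly sorted, then }m=O(\lambda).\tag{2}$$

We may assume $m\ge8$. Then any order of $M$ can be cut into at most 16 blocks of size at most $m/8$.

The order $\sigma|_M$ is always nearly sorted. To see this, delete the nodes outside the half of $I$. At each block boundary, also delete the nodes on which the corresponding prefixes of $\sigma|_I$ and of $\prec$ on $I$ differ. By Theorem 4, this removes $O(\mu)$ nodes.

**Targets near one gap.** If all targets are equal, then $\tau=\sigma|_M$, and (2) applies. This holds for every $\lambda\geq\mu$, and regrets are 1-Lipschitz. Hence, for every constant $c$ and every gap $s\ge t$,
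$$\text{only }O(\lambda)\text{ nodes have a target within }c\lambda\text{ of }s.\tag{3}$$
In particular, this settles the case $t=n$.

**General targets.** Fix a piece $(y,z]$ with $y\ge t$, and let $M$ be the set of nodes with $y\le s_v\le z$. There are $O(1)$ pieces, so by (2) it remains to show that $\tau$ is nearly sorted.

List the piece in the order $\prec$ as $w_{y+1},\dots,w_z$. Put $a=\lceil c\lambda\rceil$ for a large constant $c$. By Theorem 4(a), the nodes $w_i$ with $y+a\le i\le z-a$ lie in one half. By (3), we may assume $z-y>2a$.

Cut $\tau$ into at most 16 blocks as above. *Mark* the gaps $y+a$ and $z-a$. Also mark the last target of each block if it lies between these two. Delete every node whose target is within $a$ of a mark, and every node of $Z_s$ for each mark $s$. By (3), only $O(\lambda)$ nodes are deleted.

A remaining node $v$ has consecutive marks $s<s_v<s'$, both more than $a$ away from $s_v$. Suppose that every $w_i$ with $s_v<i\le s'$ beats $v$ in $R$. By Theorem 4(b), these nodes form a set within $O(\mu)$ of $J=(s_v,s']$. Tameness at $s'$ gives
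$$T(J,v)\ge0.99\gamma|J|-O(\mu)>\lambda$$
for large $c$. Then $r(v,s')=r(v,s_v)-T(J,v)<0$, which is impossible.

So in $R$, the node $v$ beats some $w_{i'}$ with $s_v<i'\le s'$. The same argument at $s$ shows that some $w_i$ with $s<i\le s_v$ beats $v$. The nodes $w_i\prec w_{i'}$ lie in one half. It follows that $v$ lies in that half too, with
$$w_s\prec v\prec w_{s'}.$$

The targets of remaining nodes from different blocks are separated by a mark. Hence each block beats the later ones in $R$, and $\tau$ is nearly sorted. ∎

### Proof of Theorem 6

**A coarse estimate.** Since $n/K$ is large, there are good nodes $z,z'$ with $d(\theta_z,\theta_{z'})\in[n/3,2n/3]$. Try all choices of $z,z',\theta_z,\theta_{z'}$, and consider a correct one.

As $\alpha$ goes round the circle, the point $(d(\alpha,\theta_z),d(\alpha,\theta_{z'}))$ goes once round a rectangle at constant speed. The sides of this rectangle have length $\Theta(n)$, so the map is bi-Lipschitz with absolute constants. By (A3), we can therefore compute integers $x^0_v\in[0,2n)$ such that $d(x_v^0,\theta_v)=O(\varepsilon n+K)$ for good $v$. For the analysis, let $x_v\equiv\theta_v\pmod{2n}$ be an integer nearest to $x_v^0$.

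**Unrolling the circle.** Give each node $v$ copies $c=(v,k)$ for $k\in\mathbb Z$. The copy has position $x(c)=x_v+kn$ and estimate $x^0(c)=x^0_v+kn$. Every integer is the position of exactly one copy.

Extend $T$ by $T((u,k),(v,l))=(-1)^{k+l}T(u,v)$, and extend $R$ and $N$ in the same way. Then $R(c,c')=1$ whenever $0<x(c')-x(c)<n$. All constructions below, including tie-breaking, are taken to commute with the shift $k\mapsto k+1$. So only one period has to be computed.

Let $P_t=\{c:x(c)\le t\}$. Call two sets $Q,Q'$ *balanced* if $|Q\setminus Q'|=|Q'\setminus Q|<\infty$. This is an equivalence relation. An *$m$-approximation* is a periodic family $(Q_t)$ in which each $Q_t$ is balanced with $P_t$ and within $m$ of it. As in Section 3, if some prefix of an order is within $a$ of $P_t$, then the prefix balanced with $P_t$ is within $2a$.

Sort the copies by $x^0$ and number the prefixes consecutively. One of $O(n)$ numberings makes prefix $t$ balanced with $P_t$ for all $t$, and we try them all. The set $\{c:x^0(c)\le t\}$ is within $O(\varepsilon n+K)$ of $P_t$. We thus obtain an $m$-approximation with $m=O(\varepsilon n+K)$.

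**From sets to positions.** Given an $m$-approximation, let $\hat x(c)$ maximize
$$G(c,t)=T(Q_t\setminus Q_0,c)-T(Q_0\setminus Q_t,c)$$
over $|t-x^0(c)|\le n/4$. If $c$ is good, then $x(c)$ is in this range.

The copies with positions between $t$ and $x(c)$ correspond to two arcs, one for each parity of $k$. Replacing the sets $Q_t,Q_{x(c)}$ by $P_t,P_{x(c)}$ and using (A2), we get
$$G(c,x(c))-G(c,t)\ge(\gamma-\varepsilon)|t-x(c)|-O(m+K).$$
So every good copy satisfies $|\hat x(c)-x(c)|\le a$, for a known bound $a=O(m+K)$ with $a\ge K$. Since $\varepsilon$ and $K/n$ are small, $a\le n/10$.

**From positions to better sets.** Fix $t$ and let $X=\{c:|\hat x(c)-t|\le a\}$. This set contains at most one copy of each node. Its good members form a set $X'$ of size at most $4a+1$, on which $R$ is the order by position.

Sort all copies by $\hat x$, and then reorder $X$ by decreasing $T(c,X)$. Let $Q'_t$ be the prefix of this order that is balanced with $Q_t$. Good copies before $X$ belong to $P_t$, and good copies after $X$ do not.

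Put $P=X'\cap P_t$. Let $P'$ consist of the first $|P|$ members of $X'$ in the new order, and put $e=|P\setminus P'|$. By the sorting rule, and by the scores in an acyclic tournament,
$$T(P\setminus P',X)\le T(P'\setminus P,X),\qquad R(P\setminus P',X')-R(P'\setminus P,X')\ge2e^2.$$

For disjoint node sets $A,B$, each in a fixed order, we have $2N(A,B)=N(AB)-N(BA)$. So (A1) gives
$$|N(A,B)|\le\varepsilon(|A|+|B|)^2+K(|A|+|B|).\tag{4}$$
For $A\subseteq X'$, skew-symmetry gives $N(A,X')=N(A,X'\setminus A)$. Split both sets by the parity of $k$ and apply (4). This yields $|N(A,X')|=O(\varepsilon a^2+Ka)$. The copies in $X\setminus X'$ contribute $O(Ka)$ to the sums above. Hence $e^2=O(\varepsilon a^2+Ka)$.

Some prefix of the new order is within $2e+O(K)$ of $P_t$. Therefore $Q'_t$ is within $O(\sqrt\varepsilon\,m+\sqrt{Km}+K)$ of $P_t$. This is at most $m/2$ when $\varepsilon$ is small and $m/K$ exceeds a large constant.

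After $O(\log n)$ rounds we reach $m=O(K)$. Compute $\hat x$ once more and output $\hat\theta_v=\hat x((v,0))\bmod 2n$.

Finally, each set $\{v:\hat\theta_v\le t\}$ is within $O(K)$ of $\{v:\theta_v\le t\}$, and $\hat\theta$ takes each value $O(K)$ times. So the two orders are $O(K)$-close. ∎

### Proof of Theorem 7

Let $\ell^*$ be $(C,\mu)$-sharp. Call a label *wrong* if it differs from the one in $\ell^*$. Suppose that $\ell$ has at most $m$ wrong labels, where $m\ge100C^2\mu$. We construct $O(1)$ labellings, one of which has at most $m/2$ wrong labels. Starting from an arbitrary labelling with $m=n$, and branching for at most $\log_2n$ rounds, then proves the theorem.

**Locating the errors.** For all $v$ and $j$ we have $|\varphi_j(v;\ell)-\varphi_j(v;\ell^*)|\le m$. Compute $X=Y_{2m}(\ell)$.

A correctly labelled member of $X$ lies in $Y_{4m}(\ell^*)$. So $|X|\le m+4Cm\le5Cm$, and we abandon any branch in which this fails. A wrongly labelled node outside $Y_\mu(\ell^*)$ lies in $X$. So at most $C\mu$ labels outside $X$ are wrong.

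Put $\rho=m/(100C)$, and note that $\rho\ge C\mu$. Cut $X$ along $\prec'$ into $k=O(1)$ blocks of size at most $\rho$.

**Guessing the effect of $X$.** Define a matrix $A$ with rows $(v,j,i)\in X\times[q]\times\{0,\dots,k\}$ and columns $(u,j')\in X\times[q]$. The entry is $T'(u,v)$ if $j'<j$, or if $j'=j$ and $u$ is in the first $i$ blocks. All other entries are 0. Let $x$ be the indicator vector of $\{(u,\ell^*_u):u\in X\}$. Then $\|A\|_F=O(m)$ and $\|x\|_2=O(\sqrt m)$.

For a constant $\delta>0$, only $O(\delta^{-2})$ singular values of $A$ exceed $\delta m$. The vector $Ax$ has norm $O(m^{3/2})$. It lies within distance $O(\delta m^{3/2})$ of the span of the corresponding left singular vectors.

A grid in this span, of size bounded in terms of $\delta,q,C$, therefore contains a vector $y$ with $\|Ax-y\|_2=O(\delta m^{3/2})$. The grid can be computed in polynomial time, since an approximate singular value decomposition suffices. For small enough $\delta$, at most $m/4$ coordinates of $Ax-y$ exceed $\rho$ in absolute value. We branch over all grid points and consider this $y$.

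**Relabelling.** For $v\in X$, estimate $\varphi_j(v;\ell^*)$ as follows. For each prefix $Q$ of $\prec'$, compute the contribution of the nodes outside $X$ using $\ell$. Add $y(v,j,i)$, where $i$ is the number of blocks contained in $Q$. Then maximize over $Q$.

For all but $m/4$ nodes $v\in X$, every estimate has error at most $3\rho$. The wrong labels outside $X$, the one incomplete block, and the error in $y$ each account for at most $\rho$.

Give each $v\in X$ a label with the largest estimate. If its estimates have error at most $3\rho$ and its new label is wrong, then $v\in Y_{6\rho}(\ell^*)$. The number of wrong labels is now at most
$$C\mu+m/4+6C\rho\le m/2.\qquad∎$$

### Proof of Lemma 8

By Theorem 4(b), $\pi_{\ell^*}$ is $O(\mu)$-close to $\sigma$. Changing one label moves one node, which changes each prefix by at most two nodes. This proves the last claim.

Let piece $j$ be $(t_{j-1},t_j]$. For all but $O(K)$ nodes $v$, and for all $j$,
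$$\Big|\varphi_j(v;\ell^*)-\max_{t_{j-1}\le s\le t_j}T(S_s,v)\Big|=O(\mu).$$
For $j=\ell^*_v$, this maximum equals $T(S_{\sigma(v)},v)$ by optimality.

If such a node lies in $Y_\lambda(\ell^*)$, it therefore has regret at most $\lambda+O(\mu)$ at a gap of another piece. It is then $(\lambda+O(\mu))$-undecided at one of the gaps $t_j$. Theorem 5 gives $|Y_\lambda(\ell^*)|=O(\lambda)$ for all $\lambda\ge\mu$. ∎

### Proof of Theorem 9

If $p=0$, then $|N(J,v)|\le2h$ for every good $v$ and every set $J$. So every ranking is $K$-tame. Now let $p>0$, and put $\eta=\gamma/200$.

**Step 1.** *For every set $B$, all but $O(K)$ nodes $v$ satisfy $|N(v,B)|\le\eta|B|+O(K)$.*

Put $a=\lfloor4K/\eta\rfloor+1$. Suppose that a set $A$ of $a$ nodes has $N(v,B)>\eta|B|+4a$ for all $v\in A$. The entries of $N$ have absolute value at most 2, so
$$N(A,B\setminus A)>\eta a|B|+2a^2.$$
Hence $|B\setminus A|>a$. By averaging, some $a$-element set $B'\subseteq B\setminus A$ has $N(A,B')>\eta a^2$. But (4) gives $N(A,B')\le4\varepsilon a^2+2Ka<\eta a^2$ when $\varepsilon\le\eta/8$. Negative deviations are handled in the same way.

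**Step 2: leaving one node out.** Let $T^v$ be $T^\circ$ with row and column $v$ set to zero. For each node $v$ and each integer $\mu\in[K,n]$, consider the list `Zoom`$(T^v,\prec,\mu)$. It is independent of the noise on the edges at $v$.

Put $N^\circ=T^\circ-\gamma R$. For a listed $\ell$ and an interval $J$ of $\pi_\ell$, Hoeffding's inequality shows that
$$|N^\circ(J,v)|\le\eta|J|+K\tag{5}$$
fails with probability at most $2e^{-2\eta K}$. There are $n^{O(1)}$ choices of $(v,\mu,\ell,J)$, and this exponent does not depend on $C_0$. For large $C_0$, all instances of (5) hold with probability at least $1-1/(2n)$. Assume this event and the event of Lemma 3. Neither depends on the adversary.

**Step 3: tameness improves itself.** Let $\sigma$ be optimal for $T$. Let $\mu\ge K$ be the least integer for which $\sigma$ is $\mu$-tame. Taking $Z_t=V$ shows that $\mu\le n$.

Fix a good node $v$. Lemma 8 applies with $T'=T^v$ and the order $\prec$. By Theorem 7, the list for $(v,\mu)$ contains an $\ell$ such that $\pi_\ell$ is $O(\mu)$-close to $\sigma$. The adversary changes at most $h$ edges at $v$. So (5) gives a number $M=O(\mu)$, with $M\geq K$, such that
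$$|N(J,v)|\le\eta|J|+M\tag{6}$$
for every good $v$ and every interval $J$ of $\sigma$.

Fix a gap $t$, and consider the intervals $J$ with an end at $t$.

- If $|J|\ge M/\eta$, then (6) gives $|N(J,v)|\le\gamma|J|/100$ for all $v\notin Z$.
- If $|J|\le K$, then $|N(J,v)|\le2K$ for all $v$.
- For the remaining lengths, apply Step 1 to the intervals with an end at $t$ whose length has the form $\lceil K(1+\gamma/1000)^i\rceil\le M/\eta$, with $i\geq0$. There are $O(\log(2\mu/K))$ of them. Each remaining $J$ contains one of them that omits at most $\gamma|J|/1000$ of its nodes. So $|N(J,v)|\le\gamma|J|/100+O(K)$ for all $v$ outside their exceptional sets.

Let $Z_t$ be the union of $Z$ and these exceptional sets. We have shown that $\sigma$ is $O(K\log(2\mu/K))$-tame. By the minimality of $\mu$,
$$\mu/K=O\big(\log(2\mu/K)\big).$$
Hence $\mu=O(K)$. ∎

### Proof of Theorem 2

The loops of Algorithm 1 have $n^{O(1)}$ iterations, and each adds at most $2^{c_3K}$ sets. The running time is therefore $2^{O(K)}n^{O(1)}=2^{O(h)}n^{O(1)}$.

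Assume the event of Theorem 9, and let $\sigma$ be optimal. For large $c_1$, it is $\mu$-tame. By Theorem 6, Lemma 8 and Theorem 7, some $\pi_\ell$ examined by the algorithm is $b$-close to $\sigma$, provided $c_2$ is large. Fix this $\pi_\ell$ and a gap $t$. Put
$$\Delta^*(v)=\max_{s\le t}T(S_s,v)-\max_{s\ge t}T(S_s,v).$$

Then $|\Delta(v)-\Delta^*(v)|\le2b$. By optimality, $\Delta^*(v)\ge0$ for $v\in S_t$, and $\Delta^*(v)\le0$ otherwise. Hence
$$A\subseteq S_t\subseteq A\cup U.$$
Each $v\in U$ has $|\Delta^*(v)|\le4b$, so it is $4b$-undecided at $t$. Theorem 5 gives $|U|\le c_3K$ for large $c_3$. Thus $S_t\in\mathcal F$ for every $t$.

Every path from $\emptyset$ to $V$ defines a ranking, and its length is the number of backward edges of that ranking. One such path defines $\sigma$. So the output is optimal.

It remains to treat $p=0$ when $h$ is not supplied. Run `Denoise` for every value $h=0,\dots,n$ for which $n/K$ is large enough. For each output $\hat\theta$, place node $v\in[n]$ at angle $\frac{\pi}{n}\big(\hat\theta_v+\frac{v}{2n}\big)$. This defines a tournament $\hat R\in\mathcal T_2^n$. Compute the h-index of the set of edges on which $T$ and $\hat R$ differ. Let $\hat h$ be the minimum of $n$ and all these values. Then $\hat h\ge h(T)$.

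Now consider $h=h(T)$. If this value was skipped, then $\hat h\le n=O(h+1)$. Otherwise, take the map given by Theorem 6. For good $u,v$, the tournaments $R$ and $\hat R$ can differ on this pair only if $\theta_u$ and $\theta_v$ are within $O(K)$ modulo $n$. So each good node meets $O(K)$ edges on which $T$ and $\hat R$ differ. Again $\hat h=O(h+1)$. Running Algorithm 1 with $\hat h$ completes the proof. ∎

### Proof of Corollary 1

A rank 2 tournament on $n-k$ nodes extends to one on $V$ by adding $k$ generic vectors. The edges on which it differs from $T$ are covered by $k$ nodes, so they have h-index at most $k$.

An edge set of maximum degree $k$ also has h-index at most $k$. Finally, an edge set of h-index $h$ has at least $h$ nodes of degree at least $h$, and so at least $h^2/2$ edges.

In all three cases $h(T)=O(k)$, and Theorem 2 applies. ∎
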